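# Parallel residual projection: exponential convergence from a single inequality

Claude

*Autonomous unpublished manuscript*

The parallel residual projection (PRP) of Miao, Narayanan and Li solves a least-squares problem by sharing the residual among agents, each holding a block of columns. Their main theorem states that it converges exponentially for every partition and all positive weights summing to one. This note proves the theorem from one inequality, obtained by writing the error after a stage as a sum in two mutually orthogonal ways. The proof uses convexity and the Pythagorean theorem, and needs no iteration matrix, eigenvalues, angles or compactness. When the sub-problems are solved exactly, it gives the optimal worst-case rate for the residual and an explicit number of stages, for a matrix of any rank. The solutions converge at the same rate if the agents return minimum-norm solutions, which is automatic for blocks of full column rank. The rate is classical, and the contribution is the proof.

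## Background

Many estimation tasks lead to a linear inverse problem (LIP),

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$

understood in the least-squares sense. For matrices too large for one device, Miao, Narayanan and Li [1] proposed the PRP. Their main result (Theorems S.1 and S.2 of [1]) has three parts:

- The method converges whatever the partition, the weights and the least-squares solver used by the agents.
- Both the residual and the solution converge exponentially.
- The number of stages needed for a given accuracy can be computed.

After its initial stage, the PRP is a damped column-block Jacobi method [2], or additive Schwarz method [3,4], and its residuals follow the method of simultaneous projections [5]. Three kinds of proof are therefore already available. They concern the matrix $T=I-\sum_i w_iP_i$, where $w_i$ is the weight of the $i$th block and $P_i$ is the orthogonal projector onto its range.

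The *spectral proof* shows that $T$ is symmetric and positive semidefinite, bounds its eigenvalues on the range of $A$ away from one, and converts this into a norm bound. The quantitative form of the middle step is Lions' lemma [4,6]. Reich and Zalas [5] express the optimal rate for equal weights through the Friedrichs number.

The folklore *compactness proof* shows that $T$ strictly shortens every nonzero vector in the range of $A$, and then maximizes over the unit sphere. It leaves the rate as an unevaluated maximum.

The *error-bound proof* first shows that the blocks together detect a fixed fraction of the error, and then deduces a contraction. The simplified proof of Barros et al. [7] obtains that fraction from Friedrichs angles and an induction on the number of subspaces. Needell, Zhao and Zouzias [8] obtain it, for randomly selected blocks, from singular value decompositions. The resulting rates are not optimal for the PRP in general.

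In this note, the optimal contraction is derived in one step from the agents' normal equations. The ingredients are borrowed. Condition (3) below is the stable decomposition of Schwarz theory [3,4,6]. Tai and Xu [9] apply such a decomposition to the error and combine it with convexity, an approach developed further by Park [10]. The geometric picture uses Pierra's product space [11]. What I have not seen elsewhere is the mixing of two orthogonal decompositions in (S.3).

## Methods

Let $A=[A_1,\dots,A_p]\ne0$, let $w_i\in(0,1)$ with $\sum_iw_i=1$, and let $b=\sum_ib_i$ be any splitting. The PRP starts from $\hat X^{(0)}=0$ and $R_i^{(0)}=b_i$. At stage $k\ge0$, agent $i$ finds a least-squares solution $\delta_i^{(k)}$ of $A_i\delta=R_i^{(k)}$. Equivalently, its residual $\hat R_i^{(k)}=R_i^{(k)}-A_i\delta_i^{(k)}$ is orthogonal to $\operatorname{range}A_i$. The update is

$$\hat X_i^{(k+1)}=\hat X_i^{(k)}+\delta_i^{(k)},\qquad \hat R^{(k)}=\sum_i\hat R_i^{(k)},\qquad R_i^{(k+1)}=w_i\hat R^{(k)}. \tag{2}$$

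Vector norms are Euclidean, matrix norms are the induced ones, and $A^+$ is the pseudo-inverse. The minimal residual $R^*$ is the component of $b$ orthogonal to $\operatorname{range}A$, and the error is $e^{(k)}=\hat R^{(k)}-R^*$.

Call a number $K>1$ *admissible* if every $v\in\operatorname{range}A$ can be written as

$$v=\sum_i a_i,\qquad a_i\in\operatorname{range}A_i,\qquad \sum_i\frac{\|a_i\|^2}{w_i}\le K\|v\|^2. \tag{3}$$

This places no restriction on the problem, because cutting $A^+v$ into blocks always gives an admissible constant. For every admissible $K$,

$$\|e^{(k+1)}\|\le\Big(1-\frac1K\Big)\|e^{(k)}\|. \tag{4}$$

All three parts of the main result follow from (4) (see Supplementary Information, Section S.1, Theorem 1).

The reason for (4) is geometric. The new error $v$ is the sum of the errors $r_i$ left by the agents, and each $r_i$ is *orthogonal to* $\operatorname{range}A_i$. By (3), it is also a sum of vectors $a_i$ lying *in* $\operatorname{range}A_i$. Give $p$-tuples the squared norm $\sum_i\|u_i\|^2/w_i$. Then $(r_i)$ and $(a_i)$ are the legs of a right triangle. Every point on the hypotenuse is a tuple with sum $v$, so the altitude is at least $\|v\|$. One leg is at most $\sqrt K\|v\|$, and the other must therefore exceed $\|v\|$ by a fixed factor. That factor produces the contraction.

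## Results

The following examples evaluate the bound (4) when the sub-problems are solved exactly.

**Example 1: Equal weights.** For $w_i=1/p$, the choice used in [1], the constant $K=p\kappa^2$ is admissible, where $\kappa=\|A\|\|A^+\|$. For $0<\epsilon<\|\hat R^{(0)}\|$, the error is at most $\epsilon$ once $k\ge p\kappa^2\ln(\|\hat R^{(0)}\|/\epsilon)$, however the columns are divided among the $p$ agents.

**Example 2: Two columns.** Let $A_1,A_2$ be unit vectors at an angle $\theta\in(0,\pi/2]$, and let $w_1=w_2=1/2$. Since

$$\|y_1A_1+y_2A_2\|^2\ge(1-\cos\theta)(y_1^2+y_2^2),$$

the constant $K=2/(1-\cos\theta)$ is admissible. The factor in (4) is $(1+\cos\theta)/2$. It is attained when the error is $A_1-A_2$, and it agrees with the optimal value in [5].

## Discussion

The earlier quantitative proofs have two phases. They first establish a spectral gap or an error bound, and then turn it into a contraction. Here a single inequality replaces both phases. Its only quantitative input is (3), which takes one line to verify. It reaches the optimal rate without using the symmetry of $T$, and indeed without forming $T$.

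The gain lies in the number of steps and in the prerequisites, since the classical proofs are not long. If only the existence of some rate is wanted, the compactness proof is about as short. It needs a further argument, however, to give a stage count such as the one in Example 1.

The simplification loses nothing in the rate. Every exponential rate that holds for all right-hand sides equals $1-1/K$ for an admissible $K$ (Section S.2, Proposition 2). I have taken the theorem of [1] from its description in that article's main text, as its supplement was not available to me. Proposition 2 shows that no such rate, there or elsewhere, can improve on (4).

The argument also covers iterative solvers that are stopped early. The residual still converges exponentially if the agents' relative errors are bounded by a fixed $\eta<1$ (Section S.3, Corollary 3). Neither of these two additions is used to prove the main theorem.

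## Conclusions

The exponential convergence of the PRP follows from comparing two orthogonal decompositions of one vector. With exactly solved sub-problems, this comparison gives the optimal worst-case rate and an explicit stage count for every partition and all positive weights summing to one.

## Supplementary Information

### S.1 Convergence of the PRP

**Theorem 1.** *Consider the PRP (2) for any $A\neq0$, any partition, any weights $w_i\in(0,1)$ summing to one, and any splitting of $b$. Suppose that the agents return exact least-squares solutions, computed by any method.*

*(a) The constant $K_0=\|A\|^2\|A^+\|^2/\min_iw_i$ is admissible.*

*Now let $K$ be any admissible constant, and put $q=1-1/K\in(0,1)$.*

*(b) For all $k\ge0$, $\|e^{(k+1)}\|\le q\|e^{(k)}\|$. Hence*

$$\|\hat R^{(k)}-R^*\|\le q^k\|e^{(0)}\|.$$

*For $0<\epsilon<\|\hat R^{(0)}\|$, this is at most $\epsilon$ once $k\ge K\ln(\|\hat R^{(0)}\|/\epsilon)$.*

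*(c) Suppose that each $\delta_i^{(k)}$ is the minimum-norm least-squares solution, as is automatic when $A_i$ has full column rank. Then $\hat X^{(k)}$ converges to a least-squares solution $X^*$ of (1), and*

$$\|\hat X^{(k+1)}-X^*\|\le Cq^k\|e^{(0)}\|.$$

*One may take $C=\|A^+\|$ if $A$ has full column rank, and $C=K\sum_iw_i\|A_i^+\|$ in general.*

**Proof.** (a) Given $v\in\operatorname{range}A$, cut $y=A^+v$ into blocks $y_i$ and take $a_i=A_iy_i$. Then $\sum_ia_i=v$ and $\sum_i\|a_i\|^2\le\|A\|^2\|y\|^2\le\|A\|^2\|A^+\|^2\|v\|^2$. Also $K_0>1$, since $\|A\|\|A^+\|\ge1$.

(b) By (2) and induction, $\hat R^{(k)}=b-A\hat X^{(k+1)}$, so every $e^{(k)}$ lies in $\operatorname{range}A$. Fix $k$, write $e=e^{(k)}$ and $v=e^{(k+1)}$, and set

$$r_i=\hat R_i^{(k+1)}-w_iR^*=w_ie-A_i\delta_i^{(k+1)}.$$

The first expression shows that $\sum_ir_i=v$ and $r_i\perp\operatorname{range}A_i$. The second then gives $\|r_i\|^2=w_i\langle e,r_i\rangle$, so

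$$\sum_i\frac{\|r_i\|^2}{w_i}=\langle e,v\rangle. \tag{S.1}$$

Convexity of the squared norm gives, for any vectors $u_i$,

$$\Big\|\sum_iu_i\Big\|^2=\Big\|\sum_iw_i\frac{u_i}{w_i}\Big\|^2\le\sum_i\frac{\|u_i\|^2}{w_i}. \tag{S.2}$$

Write $v=\sum_ia_i$ as in (3), and take $u_i=qr_i+(1-q)a_i$. These vectors also sum to $v$. Since $r_i\perp a_i$ and $(1-q)K=1$,

$$\boxed{\;\|v\|^2\le\sum_i\frac{q^2\|r_i\|^2+(1-q)^2\|a_i\|^2}{w_i}\le q^2\langle e,v\rangle+(1-q)\|v\|^2.\;} \tag{S.3}$$

Thus $\|v\|^2\le q\langle e,v\rangle\le q\|e\|\|v\|$, which is the contraction. The stage count follows from $q\le\exp(-1/K)$ and $\|e^{(0)}\|\le\|\hat R^{(0)}\|$, the latter because $e^{(0)}\perp R^*$.

(c) If $A$ has full column rank, put $X^*=A^+b$. Then $X^*-\hat X^{(k+1)}=A^+e^{(k)}$, and (b) applies.

In general, $\delta_i^{(j+1)}=w_iA_i^+\hat R^{(j)}=w_iA_i^+e^{(j)}$, because $R^*\perp\operatorname{range}A_i$. By (b),

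$$\sum_{j\ge k}\|\hat X^{(j+2)}-\hat X^{(j+1)}\|\le\Big(\sum_iw_i\|A_i^+\|\Big)\frac{q^k}{1-q}\|e^{(0)}\|.$$

So $\hat X^{(k)}$ has a limit $X^*$ satisfying the stated bound. Finally, $b-AX^*=\lim_k\hat R^{(k)}=R^*$, so $X^*$ is a least-squares solution. ∎

Some selection rule is necessary in (c). Without one, an agent with dependent columns could add an arbitrary vector of $\ker A_i$ at every stage.

### S.2 Optimality of the rate

**Proposition 2.** *Fix $A$, the partition and the weights, and let $0<\rho<1$. Suppose that for every $b\in\operatorname{range}A$, the PRP with exact solves and $b_i=w_ib$ satisfies $\|\hat R^{(k)}\|=O(\rho^k)$, with a constant that may depend on $b$. Then $1/(1-\rho)$ is admissible, so Theorem 1 holds with $q=\rho$.*

**Proof.** Fix $b\in\operatorname{range}A$. Let $P_i$ be the orthogonal projector onto $\operatorname{range}A_i$, and put $T=I-\sum_iw_iP_i$ and $v_k=T^kb$. Then $\hat R^{(k)}=v_{k+1}$. Since $T$ is symmetric,

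$$\|v_k\|^2=\langle v_{k-1},v_{k+1}\rangle\le\|v_{k-1}\|\|v_{k+1}\|\qquad(k\ge1).$$

If some ratio $\|v_{j+1}\|/\|v_j\|$ exceeded $\rho$, all later ratios would be at least as large, contrary to the hypothesis. Hence $\|v_k\|\le\rho^k\|b\|$.

The sum $s=\sum_{k\ge0}v_k$ therefore satisfies $\|s\|\le\|b\|/(1-\rho)$ and $(I-T)s=b$. As is standard in Schwarz theory [4], take $a_i=w_iP_is$. Then $\sum_ia_i=b$, and

$$\sum_i\frac{\|a_i\|^2}{w_i}=\sum_i\langle s,a_i\rangle=\langle s,b\rangle\le\frac{\|b\|^2}{1-\rho}.\qquad∎$$

Since $\hat R^{(k)}=b-A\hat X^{(k+1)}$, the solutions cannot have a better worst-case rate either.

### S.3 Inexactly solved sub-problems

**Corollary 3.** *Let $K$ be admissible and $0\le\eta<1$. Suppose that at each stage agent $i$ returns a vector $\tilde\delta_i$ with*

$$\|A_i(\tilde\delta_i-\delta_i)\|\le\eta\|A_i\delta_i\|,$$

*where $\delta_i$ is an exact least-squares solution of its current sub-problem. Let its residual and the update (2) be computed from $\tilde\delta_i$. Then*

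$$\|e^{(k+1)}\|^2\le\Big(1-\frac{1-\eta^2}{K}\Big)\|e^{(k)}\|^2.$$

*If $A$ has full column rank, then also $\|\hat X^{(k+1)}-A^+b\|\le\|A^+\|\|e^{(k)}\|$.*

**Proof.** The identity $\hat R^{(k)}=b-A\hat X^{(k+1)}$ still holds. It gives the last claim and shows that $e=e^{(k)}$ lies in $\operatorname{range}A$.

Let $r_i$ and $v$ be the vectors that an exact stage would produce from $e$, as in Section S.1, so that $\|v\|\le q\|e\|$ with $q=1-1/K$. The actual new error is $\sum_i\tilde r_i$, where $\tilde r_i=r_i+A_i(\delta_i-\tilde\delta_i)$. Two uses of the Pythagorean theorem give

$$\|\tilde r_i\|^2\le\|r_i\|^2+\eta^2\|A_i\delta_i\|^2=(1-\eta^2)\|r_i\|^2+\eta^2w_i^2\|e\|^2.$$

By (S.2) and (S.1),

$$\|e^{(k+1)}\|^2\le(1-\eta^2)\langle e,v\rangle+\eta^2\|e\|^2\le\big((1-\eta^2)q+\eta^2\big)\|e\|^2,$$

which is the stated bound. ∎
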